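# An Asynchronous Prediction-Correction Method with Unbounded Delays for Monotone Variational Inequalities with Separable Structure

Claude

*Autonomous unpublished manuscript*

Ma, Ni, and Yu proved that a prediction-correction method for monotone variational inequalities with two separable blocks converges when both subproblems are solved at the current iterate. Related projection methods tolerate outdated subproblem solutions if the delays are bounded. We remove this bound for solvable problems in finite dimension, under a parameter condition weaker than the original one. For the plain correction step, a nondecreasing delay bound $\tau_k$ guarantees convergence on all such problems if and only if $\sum_k(1+\tau_k)^{-2}=\infty$. When each of two processors solves one subproblem at a time, arbitrary finite computing times are allowed under a regularity condition. This condition holds for strictly monotone operators, and for analytic monotone operators and convex gradients on polyhedra. Finally, an acceptance test gives convergence without regularity or any delay bound, provided that outdated data are eventually replaced. For delays at most $\tau$, the test lowers the worst-case dependence of the iteration count on $\tau$ from quadratic to linear.

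## 1. Introduction

Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^p$ be closed convex sets, and let $f$ and $g$ be monotone mappings on them. We study the variational inequality for $(f,g)$ under the coupling constraint $Ax+By=b\in\mathbb R^m$. With a multiplier $\lambda$, the task is to find $u^*\in\Omega=\mathcal X\times\mathcal Y\times\mathbb R^m$ such that

$$\langle u-u^*,F(u^*)\rangle\ge0\quad\forall u\in\Omega,\qquad u=\begin{pmatrix}x\\y\\\lambda\end{pmatrix},\quad F(u)=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\Ax+By-b\end{pmatrix}.\tag{1}$$

Following the decomposition approach of Chen and Teboulle [1], Ma, Ni, and Yu [2] proposed a method that solves two proximal subproblems in parallel, updates the multiplier, and makes a correction with an adaptive step size. Their main result [2, Theorem 14] gives convergence when the parameters satisfy $r>2\beta\|A^TA\|$ and $s>2\beta\|B^TB\|$. These inequalities imply $\kappa<1$, where

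$$\kappa=\beta\left\|\tfrac1rAA^T+\tfrac1sBB^T\right\|.\tag{2}$$

The synchronous theory has since advanced. The frameworks of Latafat and Patrinos [3] and of He and Yuan [4] require a positive definiteness condition that here reads $\kappa<4$. Inertial schemes give faster residual rates [5]. In these methods every iteration waits for the slower subproblem.

Waiting was removed by Combettes and Eckstein [6], building on Alotaibi, Combettes, and Shahzad [7]. Theirs is the closest earlier work. They project onto half-spaces built from outdated resolvent evaluations, in Hilbert space and for any number of blocks. They assume that the delays and the gaps between updates of a block are uniformly bounded, as do the later works [8, 9]. Complexity bounds for Lipschitz monotone problems with a given delay appear in [10].

Unbounded delays have been treated in other settings: contractions in a maximum norm [11], randomly selected blocks with step sizes that depend on the delays or their distribution [12], and minimization with smooth local terms [13]. We know of no such result for projection methods on general monotone problems.

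We extend the theorem of [2] to unbounded delays. Assume that (1) is solvable, that $f$ and $g$ are continuous, and that $\kappa<4$.

1. The plain correction converges if the delay at iteration $k$ is at most $\tau_k$, where $\tau_k$ is nondecreasing and $\sum_k(1+\tau_k)^{-2}=\infty$ (Theorem 9). For every nondecreasing bound with a finite sum, it can fail on a linear problem (Theorem 15). Thus delays of order $\sqrt{k\log k}$ are safe, while delays of order $\sqrt k\log k$ are not.
2. Suppose each of two processors holds one subproblem at a time. Then the plain correction converges for arbitrary finite computing times, provided that the regularity condition (A4) below holds (Theorem 14).
3. With an acceptance test, the method converges without (A4) whenever the indices of the iterates used by the subproblems tend to infinity (Theorem 9). For delays at most $\tau$, it reaches residual $\epsilon$ in $O((1+\tau)\epsilon^{-2})$ iterations. The plain correction can need order $\tau^2$ iterations for a fixed accuracy (Remark 10 and Theorem 15).

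With zero delays, statements 1 and 3 each contain [2, Theorem 14].

Several ingredients come from earlier work. Outdated separating half-spaces are from [6], and epochs are used in [11, 13]. Our divergent-series condition on epoch lengths is modeled on the quasi-cyclic order studied by Tseng [14]. The acceptance test is a relative error rule in the spirit of [15], and discarding overly outdated information also appears in [16].

Section 2 gives the assumptions and preliminary facts. Section 3 describes the algorithm and proves convergence. Section 4 shows that the delay condition is sharp, and Section 5 concludes.

## 2. Preliminaries

**Assumption.** The following conditions hold throughout.

- (A1) $\mathcal X$ and $\mathcal Y$ are nonempty, closed, and convex.
- (A2) $f:\mathcal X\to\mathbb R^n$ and $g:\mathcal Y\to\mathbb R^p$ are continuous and monotone.
- (A3) The solution set $\Omega^*$ of (1) is nonempty.

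**Properties.** Write $N_C$ for the normal cone operator of a convex set $C$. The operators $T_1=f+N_{\mathcal X}$ and $T_2=g+N_{\mathcal Y}$ are maximal monotone [17]. For $r,s>0$, the resolvents $J_1=(I+T_1/r)^{-1}$ and $J_2=(I+T_2/s)^{-1}$ are therefore everywhere defined and nonexpansive. The set $\Omega^*$ is the zero set of the monotone operator

$$\mathcal T(u)=(T_1x-A^T\lambda,\ T_2y-B^T\lambda,\ Ax+By-b).$$

As in [2], let

$$H=\begin{pmatrix}rI&0&0\\0&sI&0\\0&0&\frac1\beta I\end{pmatrix},\qquad M=\begin{pmatrix}I&0&\frac1rA^T\\0&I&\frac1sB^T\\0&0&I\end{pmatrix},$$

and put $\langle u,v\rangle_H=\langle u,Hv\rangle$. The *predictor* $\tilde u$ of a point $u\in\mathbb R^{n+p+m}$ is given by

$$\tilde x=J_1\big(x+\tfrac1rA^T\lambda\big),\qquad \tilde y=J_2\big(y+\tfrac1sB^T\lambda\big),\qquad \tilde\lambda=\lambda-\beta(A\tilde x+B\tilde y-b).\tag{3}$$

The *residual* of $u$ is $R(u)=M(u-\tilde u)$. The next lemma is standard in the frameworks [3, 4].

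**Lemma 1.** *Let $T_1,T_2$ be any maximal monotone operators, let $\kappa<4$, and put $\rho=1-\sqrt\kappa/2$. Then, without using (A3):*

1. *$\langle v,Mv\rangle_H\ge\rho\|Mv\|_H^2$ for all $v$.*
2. *$HR(u)\in\mathcal T(\tilde u)$, and $R(u)=0$ if and only if $0\in\mathcal T(u)$.*
3. *$\langle u-u',R(u)-R(u')\rangle_H\ge\rho\|R(u)-R(u')\|_H^2$ for all $u,u'$. In particular, $R$ is monotone and $1/\rho$-Lipschitz in the $H$-metric.*

*Proof.* Put $d=Mv$. Then $\langle v,d\rangle_H=\|d\|_H^2-\langle d_\lambda,Ad_x+Bd_y\rangle$, and

$$|\langle d_\lambda,Ad_x+Bd_y\rangle|\le\sqrt\kappa\,\frac{\|d_\lambda\|}{\sqrt\beta}\big(r\|d_x\|^2+s\|d_y\|^2\big)^{1/2}\le\frac{\sqrt\kappa}2\|d\|_H^2 .$$

This proves part 1.

By (3), $A^T\lambda+r(x-\tilde x)\in T_1\tilde x$ and $B^T\lambda+s(y-\tilde y)\in T_2\tilde y$. Together with the formula for $\tilde\lambda$, this gives $HR(u)\in\mathcal T(\tilde u)$. The equation $R(u)=0$ means $u=\tilde u$, which by (3) is equivalent to $0\in\mathcal T(u)$.

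Monotonicity of $\mathcal T$ gives $\langle\tilde u-\tilde u',R(u)-R(u')\rangle_H\ge0$. Adding part 1 with $v=(u-\tilde u)-(u'-\tilde u')$ proves part 3. $\square$

One further assumption is needed only in Section 3.3. For $u^*\in\Omega^*$, define the *contact set*

$$\Gamma_1=\{(x,\xi):\ \xi\in T_1x,\ \langle x-x^*,\xi-A^T\lambda^*\rangle=0\},$$

and define $\Gamma_2$ likewise from $T_2$, $y^*$, and $B$. Call a maximal monotone operator *analytic* if its resolvents are real analytic on the whole space.

- (A4) For some $u^*\in\Omega^*$, each of $\Gamma_1$ and $\Gamma_2$ is covered by the graphs of countably many analytic maximal monotone operators.

A monotone mapping $h$ is *paramonotone* if $\langle x-x',h(x)-h(x')\rangle=0$ implies $h(x)=h(x')$. Gradients of differentiable convex functions on $\mathbb R^n$ are paramonotone [18].

**Lemma 2.** *For every $u^*\in\Omega^*$, the set $\Gamma_1$ has a covering as in (A4) in each of the following cases, and the same holds for $\Gamma_2$.*

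1. *$f$ is strictly monotone.*
2. *$\mathcal X$ is a polyhedron and $f=f_1+f_2$, where $f_1$ is monotone and real analytic on $\mathbb R^n$ and $f_2$ is continuous and paramonotone on $\mathcal X$.*

*Proof.* In case 1, $\Gamma_1$ lies in the graph of $N_{\{x^*\}}$, whose resolvents are constant.

In case 2, let $(x,\xi)\in\Gamma_1$. The monotonicity products of $f_1$, $f_2$, and $N_{\mathcal X}$ between $x$ and $x^*$ are nonnegative and sum to zero. Hence $f_2(x)=f_2(x^*)$. Let $E$ be the affine set defined by the constraints of $\mathcal X$ that are active at $x$. Then $(x,\xi)$ lies in the graph of the maximal monotone operator $f_1+f_2(x^*)+N_E$, and there are finitely many sets $E$.

Let $\Pi$ be the orthogonal projector onto the direction space of $E$. The resolvent with parameter $t>0$ sends $v$ to the solution $x\in E$ of

$$\Pi\big(x+tf_1(x)+tf_2(x^*)-v\big)=0.$$

The Jacobian along $E$ has positive definite symmetric part, so the analytic implicit function theorem applies. $\square$

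In particular, (A4) covers monotone affine problems on polyhedra and differentiable convex programs with linear constraints, including the test problem of [2].

## 3. The New Algorithm

### 3.1. Description of the Algorithm

A *schedule* is a pair of integer sequences with $0\le\ell_1(k),\ell_2(k)\le k$. Iteration $k$ uses a solution of subproblem $i$ computed from the iterate $u^{\ell_i(k)}$. The *delay* at iteration $k$ is $k-\min_i\ell_i(k)$. It counts both the time spent computing a result and the time during which that result is reused.

**Algorithm 3.**

*Phase 1 (initialization step).* Choose $u^0\in\mathbb R^{n+p+m}$, $\gamma\in(0,2)$, $\sigma\ge0$, and $r,s,\beta>0$ with $\kappa<4$. Set $k=0$.

*Phase 2 (prediction step).* With $i=\ell_1(k)$ and $j=\ell_2(k)$, take

$$\tilde x^k=J_1\big(x^i+\tfrac1rA^T\lambda^i\big),\qquad\tilde y^k=J_2\big(y^j+\tfrac1sB^T\lambda^j\big),\qquad\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+B\tilde y^k-b).$$

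*Phase 3 (correction step).* Put

$$\hat u^k=\Big(x^i+\tfrac1rA^T(\lambda^i-\lambda^k),\ \ y^j+\tfrac1sB^T(\lambda^j-\lambda^k),\ \ \lambda^k\Big),$$

$$d^k=M(\hat u^k-\tilde u^k),\qquad\varphi_k=\langle u^k-\tilde u^k,d^k\rangle_H,\qquad e_k=\|u^k-\hat u^k\|_H .$$

Set $u^{k+1}=u^k-\alpha_kd^k$, where

$$\alpha_k=\begin{cases}\gamma\varphi_k/\|d^k\|_H^2,&\text{if }d^k\ne0\text{ and }\varphi_k\ge\sigma e_k\|d^k\|_H,\\0,&\text{otherwise.}\end{cases}\tag{4}$$

*Phase 4 (convergence verification).* If $\|d^k\|_H$ is below a given tolerance, return $\tilde u^k$. Otherwise increase $k$ and go to Phase 2.

We analyze the infinite sequence obtained by omitting the stopping test. The choice $\sigma=0$ is the *plain correction*, and $\sigma>0$ adds the *acceptance test*. No parameter depends on the schedule.

**Remark 4.** The point $\tilde u^k$ is exactly the predictor (3) of $\hat u^k$, so $d^k=R(\hat u^k)$. With zero delays, $\hat u^k=u^k$ and $e_k=0$. By Lemma 1(1), the inequality in (4) then always holds. For every $\sigma$, the iterates are in this case those of [2, Algorithm 4].

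**Remark 5.** The bound $\kappa<4$ cannot be relaxed for Algorithm 3, even with zero delays. Take $\mathcal X=\mathcal Y=\mathbb R$, $f=g=0$, $r=s=\beta=1$, $A=\sqrt\kappa$, and $B=b=0$. Then $\varphi=\kappa(x^2+\sqrt\kappa\,x\lambda+\lambda^2)$. For $\kappa\ge4$ this vanishes at a point that is not a solution, and the iteration stays there.

### 3.2. Contractive Properties

Put $\delta_k=\max\{\varphi_k,0\}/\|d^k\|_H$, with $\delta_k=0$ if $d^k=0$. Put $\Delta_k=\|u^{k+1}-u^k\|_H$. We have $\Delta_k=\gamma\delta_k$ whenever $\alpha_k>0$. If $\sigma=0$, this holds for every $k$.

**Lemma 6.** *For every schedule and every $u^*\in\Omega^*$,*

$$\|u^{k+1}-u^*\|_H^2\le\|u^k-u^*\|_H^2-\frac{2-\gamma}\gamma\Delta_k^2.\tag{5}$$

*Consequently, $\{u^k\}$ is bounded, $\Delta_k\to0$, and $\|u^k-u^*\|_H$ converges. If one cluster point of $\{u^k\}$ lies in $\Omega^*$, the whole sequence converges to it.*

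*Proof.* Since $Hd^k\in\mathcal T(\tilde u^k)$, we have $\langle\tilde u^k-u^*,d^k\rangle_H\ge0$. Hence $\langle u^k-u^*,d^k\rangle_H\ge\varphi_k$. Expanding $\|u^k-\alpha_kd^k-u^*\|_H^2$ and using $\alpha_k\varphi_k=\Delta_k^2/\gamma$ gives (5). The other claims follow from (5); for the last one, take $u^*$ to be the cluster point. $\square$

**Lemma 7.** *With $\mu=\sqrt{2(1+\kappa)}$,*

$$\rho\|R(u^k)\|_H\le\delta_k+2e_k,\qquad e_k\le\mu\max_i\|u^k-u^{\ell_i(k)}\|_H.\tag{6}$$

*Proof.* Lemma 1(1) gives

$$\varphi_k=\langle\hat u^k-\tilde u^k,d^k\rangle_H+\langle u^k-\hat u^k,d^k\rangle_H\ge\rho\|d^k\|_H^2-e_k\|d^k\|_H.$$

Thus $\rho\|d^k\|_H\le\delta_k+e_k$. Lemma 1(3) gives $\rho\|R(u^k)-d^k\|_H\le e_k$, and the first inequality follows.

Let $i=\ell_1(k)$. Since $\beta\|A\|^2/r\le\kappa$,

$$\sqrt r\,\|x^k-\hat x^k\|\le\sqrt r\,\|x^k-x^i\|+\sqrt{\kappa/\beta}\,\|\lambda^k-\lambda^i\|\le\sqrt{1+\kappa}\,\|u^k-u^i\|_H.$$

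The $y$-component is bounded in the same way, and the $\lambda$-component of $u^k-\hat u^k$ is zero. $\square$

We divide the iterations into *epochs* $[K_\nu,K_{\nu+1})$ of length $L_\nu=K_{\nu+1}-K_\nu$, where

$$K_0=0,\qquad K_{\nu+1}=1+\inf\{k:\ \ell_1(k)\ge K_\nu\text{ and }\ell_2(k)\ge K_\nu\}.$$

An epoch thus ends as soon as both subproblem solutions come from iterates of that epoch. All epochs are finite if and only if

$$\sup_k\min\{\ell_1(k),\ell_2(k)\}=\infty.\tag{7}$$

The next theorem is the asynchronous counterpart of the contraction inequality [2, Theorem 13].

**Theorem 8.** *For every $u^*\in\Omega^*$ and every finite epoch,*

$$\|u^{K_{\nu+1}}-u^*\|_H^2\le\|u^{K_\nu}-u^*\|_H^2-\gamma(2-\gamma)\rho^2\,\theta_\nu\,\|R(u^{K_\nu})\|_H^2,\tag{8}$$

*where*

$$\theta_\nu=\Big(\frac\sigma{\sigma+2}\Big)^2\quad\text{if }\sigma>0,\qquad\theta_\nu=\frac1{(2+4\mu)^2L_\nu}\quad\text{if }\sigma=0.$$

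*Proof.* By (5), we may assume $R(u^{K_\nu})\ne0$.

Let $\sigma>0$. Some iteration of the epoch has $\alpha_k>0$. Indeed, if no step is taken before its last index $k$, then $e_k=0$, $d^k=R(u^{K_\nu})\neq0$, and $\varphi_k>0$. At the first index with $\alpha_k>0$, we have $u^k=u^{K_\nu}$, and (4) gives $e_k\le\delta_k/\sigma$. By (6),

$$\Delta_k=\gamma\delta_k\ge\gamma\rho\,\frac\sigma{\sigma+2}\,\|R(u^{K_\nu})\|_H.$$

Summing (5) over the epoch gives (8).

Let $\sigma=0$, let $k$ be the last index of the epoch, and put $S=\sum_{l=K_\nu}^{k-1}\gamma\delta_l$. Any two of $u^{K_\nu},\dots,u^k$ are within distance $S$. By Lemma 1(3) and (6),

$$\rho\|R(u^{K_\nu})\|_H\le S+\delta_k+2\mu S\le(2+4\mu)\sum_{l=K_\nu}^k\delta_l\le(2+4\mu)\Big(L_\nu\sum_{l=K_\nu}^k\delta_l^2\Big)^{1/2}.$$

Summing (5) again gives (8). $\square$

**Theorem 9.** *Under (A1)–(A3), the sequence generated by Algorithm 3 converges to a solution of (1) in each of the following cases.*

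1. *$\sigma>0$ and (7) holds.*
2. *$\sigma=0$, (7) holds, and $\sum_\nu1/L_\nu=\infty$.*
3. *$\sigma=0$ and the delay at iteration $k$ is at most $\tau_k$, where $\{\tau_k\}$ is a nondecreasing sequence of nonnegative integers with $\sum_k(1+\tau_k)^{-2}=\infty$.*

*Proof.* In cases 1 and 2, $\sum_\nu\theta_\nu=\infty$, so (8) gives $\liminf_\nu\|R(u^{K_\nu})\|_H=0$. The iterates are bounded and $R$ is continuous, so some cluster point is a solution. Lemma 6 gives convergence.

We reduce case 3 to case 2. Put $t_k=1+\tau_k$, and consider an epoch with first index $a$ and length $L\le\infty$. If $l$ belongs to the epoch and is not its last index, then $l-\tau_l<a$, so $t_l\ge l-a+2$. Since $t_l$ is nondecreasing, every index $l$ of the epoch satisfies

$$t_l\ge\max\{t_a,\ l-a+1\}.$$

If $L\le2t_a$, the epoch contributes at most $L/t_a^2\le4/L$ to $\sum_lt_l^{-2}$.

If $L>2t_a$, it contributes at most $1/t_a+\sum_{j>t_a}j^{-2}\le2/t_a$. Every later epoch then starts with a value of $t$ above $2t_a$, so epochs of this kind contribute at most $4$ in total. Therefore

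$$\sum_kt_k^{-2}\le4+4\sum_\nu\frac1{L_\nu}.$$

The left side is infinite. Hence there are infinitely many epochs, and $\sum_\nu1/L_\nu=\infty$. $\square$

**Remark 10.** If all delays are at most $\tau$, then $L_\nu\le1+\tau$. By (8), an iterate with $\|R(u^k)\|_H\le\epsilon$ appears within $O((1+\tau)^2\epsilon^{-2})$ iterations for $\sigma=0$, and within $O((1+\tau)\epsilon^{-2})$ iterations for $\sigma>0$. The constants depend only on $\gamma,\sigma,\kappa$, and $\|u^0-u^*\|_H$.

Like the method of [6], these results extend to several blocks. The parameter condition can also be removed by predicting the multiplier as in [7].

**Corollary 11.** *Theorems 8 and 9 hold for $N$ blocks coupled by $\sum_iA_ix_i=b$, with $\kappa=\beta\|\sum_iA_iA_i^T/r_i\|$ and $\mu=\sqrt{N(1+\kappa)}$. They hold for all $r_i,\beta>0$, with $\rho=1/(1+\kappa)$, after two changes: use*

$$\tilde\lambda^k=\lambda^k-\beta\Big(\sum_iA_i\hat x_i^k-b\Big),$$

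*with the corresponding change in (3), and replace the last block row of $M$ by $(-\beta A_1,\dots,-\beta A_N,I)$.*

*Proof.* The number of blocks entered the proofs only through $\mu$. After the two changes, $HM(u-\tilde u)\in\mathcal T(\tilde u)$ still holds. The matrix $M-I$ is now skew-adjoint in the $H$-metric and has norm $\sqrt\kappa$. Hence

$$\langle v,Mv\rangle_H=\|v\|_H^2\ge\frac{\|Mv\|_H^2}{1+\kappa}.$$

Lemma 1 follows with the new $\rho$. Since $d^k=R(\hat u^k)$ still holds, the remaining proofs are unchanged. $\square$

### 3.3. Convergence for Arbitrary Computing Times

We return to Algorithm 3 with two blocks and $\sigma=0$. In the usual implementation, each block has its own processor. An iteration takes place whenever at least one processor delivers a result, and each delivering processor then starts work on the new iterate.

Formally, let $I_k\subseteq\{1,2\}$ be nonempty sets with $I_{-1}=I_0=\{1,2\}$, such that each of $1$ and $2$ belongs to infinitely many $I_k$. A *one-job schedule* is given by

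$$\ell_i(k)=\begin{cases}1+\max\{l<k:\ i\in I_l\},&i\in I_k,\\\ell_i(k-1),&i\notin I_k.\end{cases}$$

One processor may deliver arbitrarily many results while the other computes a single one. Thus $\sum_\nu1/L_\nu$ may be finite.

The obstacle to convergence is that many tiny steps could move the iterate a long way while hardly changing its distance to $\Omega^*$. We study such motion through a differential equation.

Fix a pair $z=(\tilde y,\eta)$ with $\eta\in T_2\tilde y$, which represents a frozen result of processor 2. For $u=(x,y,\lambda)$, put

$$\tilde x=J_1\big(x+\tfrac1rA^T\lambda\big),\qquad\xi=A^T\lambda+r(x-\tilde x),\qquad\tilde\lambda=\lambda-\beta(A\tilde x+B\tilde y-b).$$

With $\tilde u=(\tilde x,\tilde y,\tilde\lambda)$, define

$$D_z(u)=H^{-1}\big(\xi-A^T\tilde\lambda,\ \eta-B^T\tilde\lambda,\ A\tilde x+B\tilde y-b\big),\qquad\Phi_z(u)=\langle u-\tilde u,D_z(u)\rangle_H.$$

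The map $(z,u)\mapsto D_z(u)$ is Lipschitz, and it depends on $u$ only through $w=(x,\lambda)$. If $D_z(u)=0$, then $\tilde\lambda=\lambda$ and $\tilde x=x$. Therefore

$$D_z(u)=0\quad\Longrightarrow\quad\eta=B^T\lambda\ \text{ and }\ (x,\tilde y,\lambda)\in\Omega^*.\tag{9}$$

Below, $u^*$ is the solution in (A4), and $\|w\|_H^2=r\|x\|^2+\|\lambda\|^2/\beta$.

**Lemma 12.** *Assume (A4). Let $u(t)$ solve $\dot u=-D_z(u)$ on an interval $[0,t_0]$ with $t_0>0$. Suppose that $\Phi_z(u(t))=0$ and that $\|u(t)-u^*\|_H$ is constant on this interval. Then $D_z(u(t))=0$ for some $t\in[0,t_0]$.*

*Proof.* Differentiating the constant distance gives $\langle u-u^*,D_z(u)\rangle_H=0$. Subtracting $\Phi_z(u)=0$ and using $Ax^*+By^*=b$, we get

$$0=\langle\tilde u-u^*,D_z(u)\rangle_H=\langle\tilde x-x^*,\xi-A^T\lambda^*\rangle+\langle\tilde y-y^*,\eta-B^T\lambda^*\rangle.$$

Both terms on the right are nonnegative, so $(\tilde x(t),\xi(t))\in\Gamma_1$ for all $t$.

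The graphs in (A4) are closed. By Baire's theorem, there are an open subinterval $U$ and an analytic maximal monotone operator $S$ with $\xi(t)\in S\tilde x(t)$ on $U$. Since $\tilde x+\xi/r=x+A^T\lambda/r$, replacing $T_1$ by $S$ changes neither $D_z(u(t))$ nor $\Phi_z(u(t))$ for $t\in U$.

Make this replacement. The vector field is now real analytic and globally Lipschitz. Hence $u|_U$ extends to a real analytic solution on all of $\mathbb R$, which we again denote by $u$. The analytic function $\Phi_z(u(t))$ vanishes on $U$, so it vanishes on $\mathbb R$.

Let $R_0(w)$ be the $w$-component of $D_z(u)$. It is the residual map for the data $(S,0,A,0,b-B\tilde y)$ in place of $(T_1,T_2,A,B,b)$, and the value of $\kappa$ for these data is no larger. By Lemma 1(1), the identity $\Phi_z(u(t))=0$ gives

$$\frac s2\frac d{dt}\|y(t)-\tilde y\|^2=\langle w-\tilde w,R_0(w)\rangle_H\ge\rho\|\dot w(t)\|_H^2,\qquad t\in\mathbb R.\tag{10}$$

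By Lemma 1(3), $R_0$ is monotone. Since $\dot w=-R_0(w)$, the function $\|w(t+h)-w(t)\|_H$ is nonincreasing in $t$ for every $h$. So is $\|\dot w(t)\|_H$.

Suppose $\dot w(t_1)\ne0$. Then (10) bounds the derivative of $\|y-\tilde y\|^2$ below by a positive constant on $(-\infty,t_1]$, which is impossible for a nonnegative function. Hence $w$ is constant. Then $\dot y$ is constant, and the equality in (10) shows that $\|y-\tilde y\|$ is constant. Thus $\dot y=0$, and the original field $D_z(u(t))$ vanishes on $U$. $\square$

We split the iterations into *runs*. An *$i$-run* is a maximal interval of indices on which $I_k=\{i\}$. Each index with $I_k=\{1,2\}$ forms a run by itself. All runs are finite. The *diameter* of a run is the $H$-diameter of the set of its iterates.

On a 1-run $[k',k'']$, the index $\ell=\ell_2(k)$ is constant, and so is the frozen pair

$$z=(\tilde y,\eta),\qquad\tilde y=J_2\big(y^\ell+\tfrac1sB^T\lambda^\ell\big),\qquad\eta=B^T\lambda^\ell+s(y^\ell-\tilde y).\tag{11}$$

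These pairs are bounded, and their limits lie in the graph of $T_2$. For $k'<k\le k''$ we have $\ell_1(k)=k$, so

$$d^k=D_z(u^k),\qquad\varphi_k=\Phi_z(u^k).\tag{12}$$

**Lemma 13.** *Assume (A4), $\sigma=0$, and a one-job schedule.*

1. *Consider a sequence of distinct 1-runs with diameters at least $\varepsilon>0$ and frozen pairs $z_j\to z$. If $k_j$ belongs to the $j$th of these runs and $u^{k_j}\to\bar u$, then $D_z(\bar u)=0$.*
2. *Along any sequence of distinct 1-runs $[k',k'']$, we have $w^{k''}-w^{k'}\to0$.*

*Proof.* For part 1, suppose $D_z(\bar u)\ne0$. Choose a closed $H$-ball $\mathcal B$ about $\bar u$, of radius $\varepsilon'<\varepsilon/2$, on which

$$0<c_1\le\|D_{z_j}\|_H\le c_2$$

for all large $j$. The same bounds hold for $D_z$.

Each of the runs has an iterate outside $\mathcal B$, while $u^{k_j}\to\bar u$ and $\Delta_k\to0$. For large $j$, the run therefore contains a string of consecutive iterates in $\mathcal B$ whose ends are at least $\varepsilon'/2$ apart. We may leave the first index of the run out of the string, so that (12) applies.

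Along this string, the step sizes sum to at least $t_0=\varepsilon'/(2c_2)$, and $\alpha_k\le\Delta_k/c_1\to0$ uniformly. Every step with $\alpha_k>0$ satisfies

$$0<\Phi_{z_j}(u^k)\le c_2\Delta_k/\gamma\to0.$$

Interpolate the iterates linearly, giving step $k$ the duration $\alpha_k$. This produces Euler polygons for $\dot u=-D_{z_j}(u)$ whose mesh tends to zero. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,t_0]$ to a solution of $\dot u=-D_z(u)$ lying in $\mathcal B$. Along this solution, $\Phi_z=0$ and $\|u(t)-u^*\|_H=\lim_k\|u^k-u^*\|_H$. Lemma 12 now gives a zero of $D_z$ in $\mathcal B$, a contradiction.

If part 2 fails, there is a subsequence on which the frozen pairs converge to some $(\tilde y,\eta)$, while $u^{k'}\to u'$ and $u^{k''}\to u''$ with $w'\ne w''$. By part 1 and (9), both $v'=(x',\tilde y,\lambda')$ and $v''=(x'',\tilde y,\lambda'')$ are solutions. Lemma 6 gives

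$$\|u'-v'\|_H^2=\|u''-v'\|_H^2,\qquad\|u'-v''\|_H^2=\|u''-v''\|_H^2.$$

Subtracting, we obtain $0=\langle u'-u'',v'-v''\rangle_H=\|w'-w''\|_H^2$, a contradiction. $\square$

**Theorem 14.** *Assume (A1)–(A4) and let $\sigma=0$. For every one-job schedule, the sequence generated by Algorithm 3 converges to a solution of (1).*

*Proof.* By Lemma 6, it suffices to find one cluster point in $\Omega^*$.

Suppose first that the diameters of the runs tend to zero. Each processor delivers at least once in any two consecutive runs. Hence $\ell_i(k)$ lies in the run containing $k$ or in one of the four runs before it. Since $\Delta_k\to0$, it follows that $u^k-u^{\ell_i(k)}\to0$. Then (6) gives $R(u^k)\to0$, and every cluster point is a solution.

Otherwise, by symmetry of the two blocks, we may assume that infinitely many 1-runs $[k',k'']$ have diameter at least some $\varepsilon>0$. Let $\ell=\ell_2(k')$, which tends to infinity. Pass to a subsequence on which the frozen pairs converge to $(\tilde y,\eta)$, $u^{k'}\to\bar u$, and $u^\ell\to u'$. By Lemma 13(1) and (9),

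$$\eta=B^T\bar\lambda,\qquad(\bar x,\tilde y,\bar\lambda)\in\Omega^*.$$

Processor 2 delivers at iteration $k'-1$, and its previous delivery is at $\ell-1$. Thus either $\ell=k'-1$, or $[\ell,k'-2]$ is itself a 1-run. Lemma 13(2) and $\Delta_k\to0$ show that $x'=\bar x$ and $\lambda'=\bar\lambda$.

Passing to the limit in (11) gives $\eta=B^T\bar\lambda+s(y'-\tilde y)$, so $y'=\tilde y$. The cluster point $u'=(\bar x,\tilde y,\bar\lambda)$ is therefore a solution. $\square$

## 4. Sharpness of the Delay Condition

The following example shows that Theorem 9(3) is exact. It also shows that Theorem 14 does not extend to all schedules with $\ell_1(k),\ell_2(k)\to\infty$.

**Theorem 15.** *Let $r,s,\beta>0$, $\gamma\in(0,2)$, and $\sigma=0$. There are a linear problem with $n=p=2$ satisfying (A1)–(A4) and $\kappa<4$, a point $u^0\notin\Omega^*$, and a constant $\varepsilon_0>0$ with the following properties.*

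1. *Let $\{\tau_k\}$ be any nondecreasing sequence of nonnegative integers with $\sum_k(1+\tau_k)^{-2}<\infty$. Then some schedule with delays at most $\tau_k$ and $\ell_1(k),\ell_2(k)\to\infty$ keeps $\{u^k\}$ bounded away from $\Omega^*$.*
2. *For every sufficiently large integer $\tau$, some schedule with delays at most $\tau$ gives $\|R(u^k)\|_H\ge0.9\,\|R(u^0)\|_H$ for all $k\le\varepsilon_0\tau^2$.*

*Proof.* We make both blocks rotate with tiny steps, using the delay of the smaller block to tune the step length. Put

$$C=8+250\Big(10+\frac2\gamma\Big),\qquad C'=3C+7,\qquad h=\frac1{1480\,C'},\qquad\omega=\frac h\gamma,\qquad\varepsilon_0=\frac h{441}.$$

Then $\omega<0.1$ and $Ch<1$.

*Step 1: the problem.* Identify $\mathbb R^2$ with $\mathbb C$. Take $\mathcal X=\mathcal Y=\mathbb C$, $A=B=0$, $b=0$, $f(x)=-\mathrm ir\omega x$, and $g(y)=-\mathrm is\omega y$. The solutions are the points with $x=y=0$. We take $\lambda^0=0$, so $\lambda^k=0$ for all $k$.

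Rescale $x$ by $\sqrt r$ and $y$ by $\sqrt s$. The algorithm becomes

$$\tilde x^k=\frac{x^{\ell_1(k)}}{1-\mathrm i\omega},\qquad\tilde y^k=\frac{y^{\ell_2(k)}}{1-\mathrm i\omega},\qquad x^{k+1}=x^k+\mathrm ia_k\tilde x^k,\qquad y^{k+1}=y^k+\mathrm ia_k\tilde y^k,$$

where

$$a_k=\gamma\,\frac{\max\big\{0,\ \operatorname{Im}\big(\overline{x^k}\tilde x^k+\overline{y^k}\tilde y^k\big)\big\}}{|\tilde x^k|^2+|\tilde y^k|^2}.\tag{13}$$

The quantity $\|R(u)\|_H$ is a fixed multiple of $(|x|^2+|y|^2)^{1/2}$. Start from $(x^0,y^0)=(1,0.1)$. A step with zero delay has $a_k=h$ and multiplies $x$ and $y$ by the same nonzero number.

In case 1, put $\bar k=\infty$ and take $k_0$ large. In case 2, put $\tau_k=\tau\ge21/h$, $k_0=0$, and $\bar k=\lfloor\varepsilon_0\tau^2\rfloor$. In both cases we then have

$$\tau_{k_0}\ge\frac{21}h,\qquad\sum_{k_0\le k<\bar k}\tau_k^{-2}\le\varepsilon_0.$$

Let $k_1=k_0+\lceil21/h\rceil$. Use zero delay for $k<k_1$ and for $k\ge\bar k$. By homogeneity, we may normalize $(x^{k_0},y^{k_0})=(1,0.1)$.

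*Step 2: target step lengths.* Put $h_k=h$ for $k_0\le k\le k_1$, and

$$\frac1{h_{k+1}}=\min\Big\{\frac1{h_k}+\frac1{50},\ \frac{\tau_{k+1}}{21}\Big\}\qquad(k\ge k_1).$$

Then $h_k$ is nonincreasing and $21/h_k\le\tau_k$. For $k>k_1$, either $h_k=21/\tau_k$ or $h_k^2\le50(h_{k-1}-h_k)$. Hence

$$\sum_{k_0\le k<\bar k}h_k^2\le23h+50h+441\varepsilon_0=74h.\tag{14}$$

For $k\ge k_1$, put $q_k=\lceil20/h_k\rceil\le21/h_k$ and $W_k=[k-q_k,k]$. Since $1/h_k$ grows by at most $1/50$ per step,

$$q_k\le\tau_k,\qquad k-q_k\ge k_0+\frac{k-k_1}2,\qquad h_k\le h_l\le2h_k\quad(l\in W_k).\tag{15}$$

*Step 3: good steps.* Call step $k\ge k_0$ *good* if $\ell_1(k),\ell_2(k)\ge k_0$ and

$$h_k\le a_k\le2h_k,\qquad|\arg(\tilde x^k/x^k)|\le Ch_k,\qquad|\arg(\tilde y^k/y^k)|\le Ch_k.$$

Steps $k_0,\dots,k_1-1$ are good, because for them both arguments equal $\arctan\omega\le h/\gamma$.

Suppose that steps $k_0,\dots,k-1$ are good and $k\le\bar k$. We claim that

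$$0.9\le|x^l|\le1.1,\qquad0.09\le|y^l|\le0.11\qquad(k_0\le l\le k),\tag{16}$$

and that each of these steps $l$ advances the arguments of $x$ and $y$ by angles in $[h_l/2,4h_l]$.

If (16) holds up to index $l$, then $\chi=|\tilde x^l/x^l|\in[0.8,1.25]$. Use $x^{l+1}/x^l=1+\mathrm ia_l\tilde x^l/x^l$ and the bound $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ for $|\zeta|\le1/2$. This gives

$$\big|\log(x^{l+1}/x^l)-\mathrm ia_l\chi\big|\le(2.5C+6.25)h_l^2\le C'h_l^2.$$

The imaginary part gives the claim on angles. By (14), the real parts sum in absolute value to at most $74C'h=1/20$, which gives (16) at $l+1$. The argument for $y$ is the same.

*Step 4: choosing the delays.* Let $k_1\le k<\bar k$, and suppose steps $k_0,\dots,k-1$ are good. For $l\in W_k$, put $X_l=x^l/(1-\mathrm i\omega)$ and $Y_l=y^l/(1-\mathrm i\omega)$.

As $l$ runs through $W_k$, the arguments of $X_l/x^k$ and $Y_l/y^k$ increase by at most $8h_k$ at a time. Each increases by at least $q_kh_k/2\ge10>2\pi+2$ in total, so each crosses the whole arc $[-1,1]$ modulo $2\pi$.

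Choose $\ell_1(k)\in W_k$ with $\arg(X_{\ell_1(k)}/x^k)\in[-8h_k,0]$. By (16),

$$P:=\operatorname{Im}\big(\overline{x^k}X_{\ell_1(k)}\big)\in[-10h_k,0].$$

Put $G(l)=\gamma\big(P+\operatorname{Im}(\overline{y^k}Y_l)\big)$. By (15) and (16), consecutive indices in $W_k$ satisfy

$$|G(l+1)-G(l)|\le\gamma\,|y^k|\,a_l\,|\tilde y^l|\le2\cdot0.11\cdot4h_k\cdot0.11<0.1h_k.$$

Follow the crossing of $\vartheta_l=\arg(Y_l/y^k)$, starting at an index with $\vartheta_l\in[-8h_k,0]$. There $G(l)\le0$. For $\vartheta_l\in[0,1]$, (16) gives $\operatorname{Im}(\overline{y^k}Y_l)\ge\vartheta_l/250$. Hence $G(l)\ge2h_k$ when $\vartheta_l$ reaches $[(C-8)h_k,Ch_k]$.

Let $\ell_2(k)$ be the first index along the way with $G\ge1.25h_k$. At this index, $G\le1.35h_k$ and $|\vartheta|\le Ch_k$. By (16), the denominator in (13) lies in $[0.8,1.25]$, so $h_k\le a_k\le2h_k$. Thus step $k$ is good.

By induction, (16) holds for every finite index from $k_0$ to $\bar k$. By (15), the delays are at most $\tau_k$ and $\ell_1(k),\ell_2(k)\to\infty$. Both statements follow from (16). $\square$

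**Remark 16.** The choice $A=B=0$ only keeps the example small. One may append unconstrained coordinates with zero operators and any coupling matrices satisfying $\kappa<4$. Started at zero, these coordinates stay at zero.

## 5. Conclusions

For solvable monotone problems in finite dimension and $\kappa<4$, the convergence theorem of Ma, Ni, and Yu extends to unbounded delays. For the plain correction, divergence of $\sum_k(1+\tau_k)^{-2}$ is the exact condition on a nondecreasing delay bound. Under (A4), two processors that hold one job each may take arbitrary finite computing times. With the acceptance test, only condition (7) is needed.

These results do not assert a worst-case speedup over waiting for both processors. We have not determined whether Theorem 14 holds without (A4), or for more than two processors.
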